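\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\LBT}{\mathcal{I}_{LBT}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Order of Near-Optimal Controllers for Triangular LQG Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

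\begin{document}
\maketitle

\begin{abstract}
The known optimal controller for the $N$-player triangular LQG problem runs one estimator of the whole plant state per player, and so has $nN$ states for a plant with $n$ states. We ask how many states a nearly optimal linear time invariant controller needs. Under the standard well-posedness assumptions, let $\kappa$ be a condition number of the plant and let $J_{dcnt}^2$ be the price of the information constraint. We show that $O(n\epsilon^{-1}\log^{27}(\kappa n/\epsilon))$ states suffice, whatever $N$ is, to bring the squared cost within $\epsilon(J_{dcnt}^2+\kappa^{-1})$ of the optimum. For $\kappa\ge 2n$, some plants require $\frac34 n\min\{N,\lfloor(\log\kappa)/(4\epsilon)\rfloor\}$ states. If $\kappa$ is unrestricted, no constant factor approximation can be guaranteed with fewer than $nN$ states. The upper bound rests on an approximate triangular factorization of rational spectral densities with nearly linear degree.
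\end{abstract}

\section*{Nomenclature}
\begin{itemize}
\item $\LBT$ is the set of lower block triangular matrices, or matrix functions, with $N\times N$ blocks. We call them triangular.
\item $\|M\|$ is the Frobenius norm of a matrix and $\|M\|_{op}$ is its operator norm. For a matrix function, $\|f\|$ is the $L_2$ norm built on the former and $\|f\|_\infty$ is the supremum of the latter. For an orthogonal projection $P$, we put $P^\perp=I-P$.
\item A function on the unit circle is written $f=\sum_t f_tz^t$, and $\int$ denotes the mean over the circle. The projections $\pi_{>0},\pi_{\ge0},\pi_{<0},\pi_{\le0}$ keep the indicated coefficients.
\item $\deg_+f$ is the rank of the Hankel matrix $[f_{a+b+1}]_{a,b\ge0}$. Also, $\deg_-f=\deg_+f^*$ and $\deg f=\deg_+f+\deg_-f$. All three are subadditive under sums and products. By Kronecker's theorem, $\deg f$ is finite exactly when $f$ is rational. It is then the McMillan degree, which inversion preserves.
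\item For positive definite functions, $\Omega\approx_\eta\Omega'$ means that $e^{-\eta}\Omega'\preceq\Omega\preceq e^{\eta}\Omega'$ at every point.
\item The letter $c$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ are absolute.
\end{itemize}

\section{Introduction}

A centralized LQG controller needs no more states than the plant. Under an information constraint the optimal controller can be much larger, even when the constraint is quadratically invariant \cite{RL} and the synthesis is convex. The simplest instance is a chain of $N$ players, each of whom sees its own measurement and those upstream.

For two players, Lessard and Lall \cite{LL} found the optimal output feedback controller, which generically has $2n$ states. For $N$ players, Tanaka and Parrilo \cite{TP} gave a realization with $nN$ states, assuming that a certain linear system is nonsingular. Its $i$-th group of $n$ states is the $i$-th player's estimate of the entire plant state. The degree bound of Shah and Parrilo \cite{SP} for state feedback grows in the same way on a chain. When the subsystems are small, this order is quadratic in the size of the plant, although $n$ states suffice for stabilization. This paper asks whether the $N$ estimators can share their states at a small loss of performance.

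The plant is
\[
\dot x=Ax+Ww+Bu,\qquad y=Cx+Vw,
\]
with performance output $Fx+Hu$. The vectors $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$ are each split into $N$ nonempty blocks, so that $N\le n$, and $A,B,C\in\LBT$. A controller $u=\bK y$ is \emph{admissible} if it is real rational, proper, stabilizing and triangular. Its \emph{order} is its McMillan degree, and $J(\bK)$ is the closed loop $H_2$ norm.

Let $J_{opt}$ be the infimum of $J$ over admissible controllers, and let $J_{cnt}$ be the infimum without the triangularity constraint. As in \cite{TP}, the price of the constraint is $J_{dcnt}^2=J_{opt}^2-J_{cnt}^2$.

\begin{problem}\label{prob}
How large must the order of an admissible controller be for $J(\bK)^2-J_{opt}^2$ to be a small fraction of $J_{dcnt}^2$?
\end{problem}

We keep the well-posedness conditions of \cite{TP}. Their nonsingularity assumption is not needed.

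\begin{assumption}\label{asmp}
Each $(A_{ii},B_{ii})$ is stabilizable and each $(C_{ii},A_{ii})$ is detectable. The matrices $H$ and $\left[\begin{smallmatrix}A-j\omega I&B\\F&H\end{smallmatrix}\right]$ have full column rank, and $V$ and $\left[\begin{smallmatrix}A-j\omega I&W\\C&V\end{smallmatrix}\right]$ have full row rank, for all real $\omega$.
\end{assumption}

Existing reduction methods do not answer Problem \ref{prob}. Structured balanced truncation \cite{SM} bounds the error in terms of structured Hankel singular values, but does not say how fast these decay. Decaying responses can be truncated in time, as is done for distributed LQR in \cite{ZM}. The resulting memory grows with the settling time, which is long for lightly damped systems. We know of no earlier bound for Problem \ref{prob} that is nearly linear in $n$ and polylogarithmic in the conditioning.

\section{Summary of the result}

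By Assumption \ref{asmp} there are real $K_0,L_0\in\LBT$ such that $A_K=A+BK_0$ and $A_L=A+L_0C$ are Hurwitz. Put
\[
\bT_2=(F+HK_0)(sI-A_K)^{-1}B+H,\qquad \bT_3=C(sI-A_L)^{-1}(W+L_0V)+V.
\]

\begin{definition}
Let $\kappa\ge2$. The plant is \emph{$\kappa$-conditioned} if $K_0,L_0$ can be chosen so that, for all real $\omega$,
\begin{itemize}
\item $A,B,C,F,H,W,V,K_0,L_0$, $(j\omega I-A_K)^{-1}$ and $(j\omega I-A_L)^{-1}$ have operator norm at most $\kappa$;
\item $\bT_2^*\bT_2\succeq\kappa^{-2}I$ and $\bT_3\bT_3^*\succeq\kappa^{-2}I$ at $s=j\omega$.
\end{itemize}
\end{definition}

Every plant satisfying Assumption \ref{asmp} is $\kappa$-conditioned for all large enough $\kappa$.

\begin{theorem}\label{upper}
Suppose that the plant satisfies Assumption \ref{asmp} and is $\kappa$-conditioned, and let $0<\epsilon\le1$. There is an admissible controller $\bK$ of order $O\big(n\epsilon^{-1}\log^{27}(\kappa n/\epsilon)\big)$ such that
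\begin{equation}\label{goal}
J(\bK)^2\le J_{opt}^2+\epsilon\,(J_{dcnt}^2+\kappa^{-1}).
\end{equation}
\end{theorem}

The bound does not involve $N$, $m$ or $p$. If $J_{dcnt}>0$, taking $\kappa\ge J_{dcnt}^{-2}$ makes (\ref{goal}) a purely relative guarantee. The next result shows that neither the factor $1/\epsilon$ nor the dependence on $\kappa$ can be removed.

\begin{theorem}\label{lower}
Let $2\le N\le n$. Among plants that satisfy Assumption \ref{asmp} and have one input and one measurement per player, the following hold.
\begin{itemize}
\item[(1)] For every $\gamma\ge1$ there is a plant for which each admissible $\bK$ with $J(\bK)\le\gamma J_{opt}$ has order at least $nN$.
\item[(2)] For every $\kappa\ge2n$ and $0<\epsilon\le1$ there is a $\kappa$-conditioned plant for which each admissible $\bK$ satisfying (\ref{goal}) has order at least
$\frac34\,n\min\{N,\lfloor(\log\kappa)/(4\epsilon)\rfloor\}$.
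\end{itemize}
\end{theorem}

For example, if $\kappa\ge 2n$ is polynomial in $n$ and $1/N\le\epsilon\le1/4$, the worst case order is $n/\epsilon$ up to powers of $\log n$. The exponent $27$ has not been optimized, and Theorem \ref{upper} improves on $nN$ only for very long chains.

The order counts the total memory of the team, with upstream states visible downstream. Indeed, in a minimal realization of a triangular $\bK$, the subspaces reachable from inputs $i,\dots,N$ are nested and invariant, and they are invisible to outputs $1,\dots,i-1$. In a basis adapted to them the realization is triangular, so each state belongs to one player.

The proof of Theorem \ref{upper} has three parts. Section \ref{secfact} replaces $\bT_2,\bT_3$ by triangular weights of nearly linear degree. Section \ref{secapprox} solves the approximation problem for such weights, one time-frequency cell at a time. Section \ref{secmain} removes the error caused by changing the weights.

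\section{Triangular Factorization of the Weights}\label{secfact}

\subsection{Model matching on the circle}
The Youla parametrization built on $K_0,L_0$ preserves triangularity in both directions \cite{Qi}, \cite[Theorem 4]{LL}. Admissible controllers with finite cost correspond to real rational $\bQ\in H_2\cap\LBT$, and the controller has order at most $n+\deg\bQ$. The closed loop is $\bT_1+\bT_2\bQ\bT_3$, where
\[
\bT_1=(F+HK_0)(sI-A_K)^{-1}W-\bT_2K_0(sI-A_L)^{-1}(W+L_0V)
\]
has degree at most $2n$.

Substitute $z=(1-s)/(1+s)$, and multiply $\bT_1$ and $\bQ$ by $(1-s)/\sqrt2$. This maps $H_2$ isometrically onto $\mathcal H=\pi_{>0}L_2$ of the unit circle and preserves degrees. We keep the same symbols and allow complex coefficients. Let
\[
\mathcal Q=\mathcal H\cap\LBT,\qquad \mathcal Q_r=\{\bQ\in\mathcal Q:\deg\bQ\le r\},\qquad \Psi=\bT_2^*\bT_2,\qquad\Phi=\bT_3\bT_3^*.
\]

\subsection{Regularity}
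Put $\ell=\log(\kappa n/\epsilon)$. After multiplying $\kappa$ by a constant, we may assume that $\ell$ exceeds any given absolute constant. A quantity is \emph{moderate} if it is at most $e^{c\ell}$.

The rotations $\tau_\vartheta f(z)=f(e^{j\vartheta}z)$ act isometrically on $L_2$, on $L_\infty$ (whose elements we call weights), and by conjugation on operators on $L_2$. In each of these three norms, let $[f]$ be the supremum over $\vartheta\ne0$ of the norm of $(\tau_\vartheta f-f)/|\vartheta|^{1/2}$. We call $f$ \emph{regular} if its norm and $[f]$ are moderate. Three facts will be used.

\begin{itemize}
\item[(R1)] Sums and products of boundedly many regular objects are regular. The inverse of a regular weight or operator is regular if its norm is moderate. The coefficient projections and the triangular truncation commute with rotations, so they are regular operators.

\item[(R2)] For $0<\rho<1$, the Poisson smoothing $S_\rho f=\sum\rho^{|t|}f_tz^t$ is a contraction on $L_2$ and on $L_\infty$, and it preserves $\deg_+$. In either norm,
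\[
\|f-S_\rho f\|\le c(1-\rho)^{1/2}[f],\qquad [S_\rho f]\le c\|f\|/(1-\rho).
\]
Its commutator with an operator $\mathcal A$ has norm at most $c(1-\rho)^{1/2}[\mathcal A]$. These bounds follow by writing $S_\rho$ as the Poisson average of the rotations. Taking $\rho=1-1/T$ with $T\ge2$ gives $\|\sum_{t\ge T}f_tz^t\|\le cT^{-1/2}[f]$ in $L_2$.

\item[(R3)] For a weight $f$ and $0<\beta\le1$,
\[
[\pi_{<0}f]\le c[f],\qquad \|\pi_{<0}f\|_\infty\le c\log(2/\beta)\|f\|_\infty+c\beta[f].
\]
The first bound is Privalov's theorem \cite{Zy}. The second follows by splitting the conjugate function integral at $|\vartheta|=\beta^2$. The matrix case reduces to the scalar functions $x^*fy$ with unit vectors $x,y$, so $c$ does not depend on the dimensions.
\end{itemize}

For $M\in\{A_K,A_L\}$, the matrix $((1-z)I-(1+z)M)^{-1}=\frac12(I+(I+M)(sI-M)^{-1})$ is moderate on the circle. Hence $\bT_1,\bT_2,\bT_3,\Psi^{\pm1},\Phi^{\pm1}$ and their first four derivatives are moderate in $L_\infty$. The values of $\bT_1$ have their columns in a fixed space of dimension at most $2n$, so $\bT_1$ is also regular in $L_2$.

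The aim of this section is the following statement. The factors in it need not be stable.

\begin{proposition}\label{fact}
Let $e^{-\ell}\le\eta\le1$. There are square rational $\bL,\bR\in\LBT$ of degree $O(n\ell^6/\eta^2)$ such that $\bL^{\pm1},\bR^{\pm1}$ are regular weights and
\[
\bL^*\bL\approx_\eta\Psi,\qquad \bR\bR^*\approx_\eta\Phi .
\]
\end{proposition}

Exact block elimination produces $N$ Schur complements, each of degree $O(n)$. We show that most of them are close to functions of much smaller degree.

\subsection{Step 1: A budget shared by the Schur complements}
Let $\Omega$ be rational and positive definite on the circle. Give vector functions the inner product $\int f^*\Omega g$, and let $\sigma_1(\Omega)\ge\sigma_2(\Omega)\ge\cdots$ be the cosines of the principal angles between $\pi_{\ge0}L_2$ and $\pi_{<0}L_2$. At most $\deg_+\Omega$ of them are nonzero. Define
\[
\nu(\Omega)=-\sum_i\log(1-\sigma_i(\Omega)^2).
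\]
Up to normalization, this is the classical mutual information between the past and the future of a Gaussian process with spectral density $\Omega$.

\begin{lemma}\label{budget}
We have $\nu(\Psi)\le cn\ell$. Moreover, if $\Omega$ is split into $2\times2$ blocks and $\Omega'=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$, then
\[
\nu(\Omega')+\nu(\Omega_{22})\le\nu(\Omega).
\]
\end{lemma}

\begin{proof}
The two subspaces are orthogonal in the unweighted inner product. Hence $1-\sigma_1(\Psi)^2\ge(\|\Psi\|_\infty\|\Psi^{-1}\|_\infty)^{-1}$. Together with $\deg_+\Psi\le n$, this gives the first claim.

Let $\Gamma_t(\Omega)=[\Omega_{a-b}]_{0\le a,b<t}$ be the block Toeplitz matrix of Fourier coefficients, and put $D_t=\det\Gamma_t(\Omega)$. Then $D_{2t}/D_t^2=\prod_i(1-\sigma_{i,t}^2)$, where the $\sigma_{i,t}$ are the cosines between the functions with coefficients in $[0,t)$ and those with coefficients in $[-t,0)$. They are singular values of compressions of one finite rank operator, so they converge to the $\sigma_i$. By the Szeg\H{o}--Widom theorem \cite{Wi}, $\log D_t-t\int\log\det\Omega$ has a finite limit. This is also the limit of $\log(D_t^2/D_{2t})$, and therefore
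\begin{equation}\label{szego}
\nu(\Omega)=\lim_{t\to\infty}\Big(\log\det\Gamma_t(\Omega)-t\int\log\det\Omega\Big).
\end{equation}
Since $\Omega\succeq\diag\{\Omega',0\}$, the Schur complement of $\Gamma_t(\Omega_{22})$ in $\Gamma_t(\Omega)$ dominates $\Gamma_t(\Omega')$. Thus $\det\Gamma_t(\Omega)\ge\det\Gamma_t(\Omega')\det\Gamma_t(\Omega_{22})$, whereas $\det\Omega=\det\Omega'\det\Omega_{22}$. Now apply (\ref{szego}).
\end{proof}

\subsection{Step 2: Reducing one weight}
The next lemma is a form of multiplicative model reduction by Hankel approximation of the phase function \cite{Gl2,MLAJ}. We need an error bound that involves only the first discarded cosine.

\begin{lemma}\label{reduce}
Let $\Omega$ be rational and positive definite. Suppose that $\Omega^{-1}$, $\Omega$ and the first four derivatives of $\Omega$ are moderate in $L_\infty$. If $e^{-3\ell}\le\sigma\le\ell^{-2}$ and $\sigma_{k+1}(\Omega)\le\sigma$, there is a square regular weight $\hat\bG$ with $\deg\hat\bG\le k$ and $\hat\bG^*\hat\bG\approx_{c\sigma\ell}\Omega$.
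\end{lemma}
\begin{proof} See Appendix \ref{appreduce}. \end{proof}

\subsection{Step 3: Recursive elimination}
We now alternate elimination with spectral approximation, as is done for constant matrices in sparsified Cholesky factorization \cite{KLPSS}.

\begin{proof}[Proof of Proposition \ref{fact}]
Halve $\{1,\dots,N\}$ repeatedly into intervals. After $D=\lceil\log_2N\rceil\le2\ell$ rounds, only singletons remain. Attach $\Psi$ to the whole chain. When an interval $\mathsf I$ splits into an upstream half $\mathsf I'$ and a downstream half $\mathsf I''$, let $\Psi_{\mathsf I''}$ be the $(2,2)$ block of $\Psi_{\mathsf I}$ and let $\Psi_{\mathsf I'}$ be its Schur complement.

By the quotient formula, each $\Psi_{\mathsf I}$ is a single Schur complement in a principal submatrix of $\Psi$. It therefore satisfies the boundedness hypotheses of Lemma \ref{reduce}, uniformly in $\mathsf I$.

Take $\sigma=\eta/(c_1\ell^2)$ with a large absolute constant $c_1$, and let $k_{\mathsf I}$ count the cosines of $\Psi_{\mathsf I}$ that exceed $\sigma$. Then $k_{\mathsf I}\le\nu(\Psi_{\mathsf I})/\sigma^2$. Applying Lemma \ref{budget} in each round gives
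\begin{equation}\label{sumk}
\sum_{\mathsf I}k_{\mathsf I}\le(D+1)\nu(\Psi)/\sigma^2=O(n\ell^6/\eta^2).
\end{equation}
Lemma \ref{reduce} provides $\hat\Psi_{\mathsf I}=\hat\bG_{\mathsf I}^*\hat\bG_{\mathsf I}\approx_{\eta'}\Psi_{\mathsf I}$ with $\deg\hat\bG_{\mathsf I}\le k_{\mathsf I}$, where $\eta'=\eta/(2D+1)$. Put $\bL_{\mathsf I}=\hat\bG_{\mathsf I}$ for a singleton, and otherwise put
\[
\bL_{\mathsf I}=\diag\{\bL_{\mathsf I'},\bL_{\mathsf I''}\}\,\bM_{\mathsf I},\qquad
\bM_{\mathsf I}=\begin{bmatrix}I&0\\(\hat\Psi_{\mathsf I})_{22}^{-1}(\hat\Psi_{\mathsf I})_{21}&I\end{bmatrix}.
\]
Principal blocks and Schur complements preserve $\approx_{\eta'}$, so
\[
\Psi_{\mathsf I}\approx_{\eta'}\hat\Psi_{\mathsf I}\approx_{\eta'}\bM_{\mathsf I}^*\diag\{\Psi_{\mathsf I'},\Psi_{\mathsf I''}\}\bM_{\mathsf I}.
\]
Each round adds $2\eta'$ to the error, whence $\bL_{\mathsf I}^*\bL_{\mathsf I}\approx_\eta\Psi_{\mathsf I}$ for every $\mathsf I$. Let $\bL$ be the factor of the whole chain. Since $\deg\bM_{\mathsf I}\le4k_{\mathsf I}$, its degree is at most four times the sum in (\ref{sumk}).

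To check regularity, let $\bL^{(i)}$ be the block diagonal matrix of the $\bL_{\mathsf I}$ over the partition reached after $i$ rounds. Then $\bL^{(i)}=\bL^{(i+1)}\bM^{(i)}$, where the $\bM^{(i)}$ and $\bL^{(D)}$ are uniformly regular. Every partial product in $\bL=\bL^{(D)}\bM^{(D-1)}\cdots\bM^{(0)}$ taken from the left or the right has the form $\bL^{(i)}$ or $(\bL^{(i)})^{-1}\bL$. Its norm is moderate because $\bL_{\mathsf I}^*\bL_{\mathsf I}\approx_\eta\Psi_{\mathsf I}$. The product rule now shows that $[\bL]$ is moderate, and (R1) covers $\bL^{-1}$.

The factor $\bR$ is obtained by applying the same construction to $\Phi^\top$ with the order of the players reversed.
\end{proof}

\section{Approximation under Triangular Weights}\label{secapprox}

Fix $\bL,\bR$ as in Proposition \ref{fact}, and let $d\ge4n$ be a moderate bound on their degrees. Give $\mathcal H$ the norm $\|\bX\|_0=\|\bL\bX\bR\|$. Let $\dist_0$ be the corresponding distance, and let $\Pi$ be the corresponding orthogonal projection onto $\mathcal Q$. If $\mathcal T$ is the triangular truncation, then
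\[
\Pi=(\mathcal T\mathcal W_0|_{\mathcal Q})^{-1}\mathcal T\mathcal W_0,\qquad \mathcal W_0\bX=\pi_{>0}(\bL^*\bL\bX\bR\bR^*).
\]
Thus $\Pi$ is regular by (R1). Put $\delta=e^{-3\ell}$.

\begin{proposition}\label{approx}
There is a number $1\le\Lambda=O(\ell^8)$ such that, for every regular $\bX\in\mathcal H$ and every $k\ge\max\{d,\deg\bX\}$,
\begin{align}
\dist_0(\Pi\bX,\mathcal Q_r)&\le\sqrt{\Lambda k/r}\;\|\bX-\Pi\bX\|_0+\delta&&(r\ge\Lambda k),\label{ap1}\\
\dist_0(\Pi\bX,\mathcal Q_r)&\le\sqrt{\Lambda k/r}\;\|\bX\|_0+\delta&&(r>0).\label{ap2}
\end{align}
The constant in $\Lambda$ depends only on the exponents in the moderate bounds for $\bL^{\pm1},\bR^{\pm1},d$ and $\bX$.
\end{proposition}

\subsection{Two tools}
The first tool is a tight frame of the kind introduced in \cite{DGM}. Fix a smooth window $0\le\chi\le1$ supported in $[1/2,2]$ such that
\[
\sum_{i\ge0}\chi(t/2^i)^2=1\quad(t\ge1),\qquad |\chi^{(l)}|\le(c_0l^2)^l\quad(l\ge1),
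\]
with $c_0\ge1$. One can take $\chi(x)=\cos(\frac\pi2\varrho(|\log_2x|))$, where $\varrho$ is a step function of Gevrey class $2$ that rises from $0$ to $1$ inside $(0,1)$. For an index $\alpha=(T,\zeta)$, with $T\in\{1,2,4,\dots\}$ and $\zeta^{2T}=1$, set
\[
\psi_\alpha(z)=(2T)^{-1/2}\sum_{t\ge1}\chi(t/T)(\bar\zeta z)^t.
\]
Fourier inversion of length $2T$ gives $\sum_\zeta(\int f\bar\psi_\alpha)\psi_\alpha=\sum_t\chi(t/T)^2f_tz^t$. Hence the $\psi_\alpha$ form a Parseval frame of $\mathcal H$, acting entrywise on matrices. In particular, $\|\sum M_\alpha\psi_\alpha\|^2\le\sum\|M_\alpha\|^2$ for any matrices $M_\alpha$.

It is classical that rational functions have sparse expansions of this type \cite{Pe}. Part (3) below is a version for matrix ranks, with exponential accuracy.

\begin{lemma}\label{frame}
Let $q\ge1$ be an integer.
\begin{itemize}
\item[(1)] There is $\tilde\psi_\alpha\in\mathcal H$ with $\deg\tilde\psi_\alpha\le cq^2$ and $\|\psi_\alpha-\tilde\psi_\alpha\|\le2^{-q}$.
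\item[(2)] We can write $\psi_\alpha=\varphi_\alpha^{2q}g_\alpha$, where $\varphi_\alpha$ is analytic on the closed disc, $\|\varphi_\alpha\|_\infty\le1$, $[\varphi_\alpha^q]\le cT$ in $L_\infty$, $g_\alpha\in\mathcal H$ and $\|g_\alpha\|_\infty\le c\sqrt T$.
\item[(3)] Let $f\in L_2$ be a matrix function with $\deg_-f\le k$, and fix $T$. There are constant orthogonal projections $P_\alpha$ such that
\[
\sum_\zeta\rank P_\alpha\le cq^4k,\qquad\|\pi_{<0}(\varphi_\alpha^qf)P_\alpha^\perp\|\le2^{-q}\|\pi_{<0}f\|.
\]
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{appframe}. \end{proof}

The second tool compresses a constant triangular matrix while almost preserving its action on prescribed subspaces. Its proof uses a determinant potential, an idea familiar from online row sampling and online low rank approximation \cite{CMP,Br}.

\begin{lemma}\label{static}
Let $M\in\LBT$ be a matrix, and let $P,P'$ be orthogonal projections with $\rank P+\rank P'\le k$. Let $0<\theta\le1$ and $q\ge1$. There is $\tilde M\in\LBT$ of rank at most $ckq/\theta$ such that $\Delta=M-\tilde M$ satisfies $\|\Delta\|\le3\|M\|$ and
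\[
\max\{\|P\Delta\|,\|\Delta P'\|\}\le2^{1-q}\|M\|,\qquad
\|P^\perp\tilde MP'^\perp\|^2\le(1+\theta)\|P^\perp MP'^\perp\|^2+4^{-q}\|M\|^2 .
\]
\end{lemma}
\begin{proof} See Appendix \ref{appstatic}. \end{proof}

\subsection{Proof of Proposition \ref{approx}}
For $r<\Lambda k$, (\ref{ap2}) holds with the approximant $0$. For $r\ge\Lambda k$, it follows from (\ref{ap1}). It therefore suffices to find, for each $0<\theta\le1$, an element of $\mathcal Q$ of degree $O(\ell^8k/\theta)$ within distance $\sqrt\theta\|\bX-\Pi\bX\|_0+\delta$ of $\Pi\bX$.

Put $\bQ=\Pi\bX$, $\hat\bQ=\bL\bQ\bR$ and $\hat\bX=\bL\bX\bR$. These functions are regular, and $\deg\hat\bX\le3k$. Let $M_\alpha=\int\hat\bQ\bar\psi_\alpha$ and $X_\alpha=\int\hat\bX\bar\psi_\alpha$. The matrices $M_\alpha$ are triangular because $\bL,\bQ,\bR$ are.

We shall choose a moderate power of two $T_0$, and afterwards an integer $q$. Call $\alpha$ \emph{active} if $T\le T_0$. There are fewer than $4T_0$ active indices. Call a quantity \emph{negligible} if its norm is at most $2^{-q}$ times a moderate number independent of $q$, $k$ and $\theta$.

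\medskip\noindent\emph{Directions to be preserved.}
At each active scale, apply Lemma \ref{frame}(3) to the function obtained by stacking $\bL^{-1}$ on $\hat\bX^*$, and call the projections $P_\alpha$. Apply it also to $(\bR^{-1})^\top$, and call the transposed projections $P'_\alpha$. Then
\begin{equation}\label{ranks}
\sum_{\alpha\text{ active}}(\rank P_\alpha+\rank P'_\alpha)\le c\ell q^4k.
\end{equation}
The map $v\mapsto\pi_{<0}(\bL^{-1}v)$ has rank at most $d$. Hence $\|\pi_{<0}\bL^{-1}\|\le\sqrt d\,\|\bL^{-1}\|_\infty$ is moderate, and the same holds for $\bR^{-1}$. So the functions
\[
\mathbf a_\alpha=\varphi_\alpha^q\bL^{-1}P_\alpha^\perp,\qquad\mathbf b_\alpha=\varphi_\alpha^qP_\alpha'^\perp\bR^{-1}
\]
have negligible projections under $\pi_{<0}$. Since $\varphi_\alpha^qg_\alpha\in\mathcal H$, we also have
\[
X_\alpha^*P_\alpha^\perp=\int\pi_{<0}(\varphi_\alpha^q\hat\bX^*)P_\alpha^\perp\,\varphi_\alpha^qg_\alpha,
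\]
which shows that $P_\alpha^\perp X_\alpha$ is negligible.

\medskip\noindent\emph{Compression.}
For active $\alpha$, apply Lemma \ref{static} to $M_\alpha,P_\alpha,P'_\alpha$, obtaining $\tilde M_\alpha=M_\alpha-\Delta_\alpha$. Drop the index for a moment. Let $\mathcal PZ=P^\perp ZP'^\perp$, which is an orthogonal projection on matrices. Then
\[
\tilde M-X=\mathcal P\tilde M+\mathcal P^\perp(M-X)-\mathcal PX-\mathcal P^\perp\Delta.
\]
The first two terms are orthogonal and the last two are negligible. By Lemma \ref{static}, and again because $\mathcal PX$ is negligible,
\[
\|\tilde M_\alpha-X_\alpha\|^2\le(1+\theta)\|M_\alpha-X_\alpha\|^2+\text{negligible}.
\]
The function $\bY_0=\hat\bQ-\sum_{\text{active}}\Delta_\alpha\psi_\alpha$ is triangular. Expand $\pi_{>0}(\hat\bQ-\hat\bX)$ in the frame and use the Parseval property to obtain
\begin{equation}\label{cost}
\|\bY_0-\hat\bX\|^2\le(1+\theta)\|\bQ-\bX\|_0^2+\text{negligible}.
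\end{equation}

\medskip\noindent\emph{Stability.}
Although $\bL^{-1}$ and $\bR^{-1}$ may be unstable, we claim that
\begin{equation}\label{stab}
\pi_{\le0}(\bL^{-1}\bY_0\bR^{-1})\text{ is negligible}.
\end{equation}
Since $\bL^{-1}\hat\bQ\bR^{-1}=\bQ\in\mathcal H$, it suffices to treat one term $\bL^{-1}\Delta\psi\bR^{-1}$. Replacing $\Delta$ by $\mathcal P\Delta$ makes a negligible change and turns this term into $\mathbf a\Delta\mathbf b\,g$. Write $\mathbf a=\mathbf a_++\mathbf a_-$ with $\mathbf a_-=\pi_{<0}\mathbf a$, and split $\mathbf b$ in the same way. Then
\[
\mathbf a\Delta\mathbf b\,g=\mathbf a_+\Delta\mathbf b_+g+\mathbf a_-\Delta\mathbf b\,g+\mathbf a_+\Delta\mathbf b_-g .
\]
The first term lies in $\mathcal H$. By Lemma \ref{frame}(2) and (R3), the functions $\mathbf b$, $g$ and $\mathbf a_+$ are moderate in $L_\infty$, independently of $q$. The other two terms are therefore negligible, which proves (\ref{stab}).

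\medskip\noindent\emph{The approximant.}
Define
\[
\bY=\pi_{\le0}\hat\bQ+\sum_{\text{active}}\tilde M_\alpha\tilde\psi_\alpha,\qquad
\tilde\bQ=\pi_{>0}(\bL^{-1}\bY\bR^{-1})\in\mathcal Q .
\]
Up to a negligible term, $\bY_0-\bY$ is the inactive part of the frame expansion of $\hat\bQ$. By (R2), that part has norm at most $cT_0^{-1/2}[\hat\bQ]$. Combining this with (\ref{cost}) and (\ref{stab}) gives
\[
\|\tilde\bQ-\bX\|_0^2\le(1+\theta)\|\bQ-\bX\|_0^2+e^{c\ell}T_0^{-1/2}+\text{negligible},
\]
where $c$ does not depend on $T_0$. Choose a moderate $T_0$, and then $q=O(\ell)$, so that the last two terms add up to at most $\delta^2$. Since $\bQ=\Pi\bX$, Pythagoras' theorem yields
\[
\|\tilde\bQ-\bQ\|_0^2\le\theta\|\bQ-\bX\|_0^2+\delta^2 .
\]
Finally, Lemma \ref{frame}(1), Lemma \ref{static} and (\ref{ranks}) give
\[
\deg\tilde\bQ\le2d+\deg_+\bY\le2d+cq^2\sum_{\text{active}}\rank\tilde M_\alpha\le2d+c\ell q^7k/\theta=O(\ell^8k/\theta).
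\]
This proves the proposition. \qed

\section{Derivation of Main Result}\label{secmain}

Taking $\eta$ proportional to $\epsilon$ in Proposition \ref{fact} would already lead to an order proportional to $\epsilon^{-3}$. To reach $\epsilon^{-1}$, we instead fix
\[
\eta=\ell^{-6},\qquad d=O(n\ell^{18}),
\]
and treat the true weights as a perturbation of $\bL$ and $\bR$.

\subsection{A fixed point equation for the optimum}
Let $\mathcal W\bX=\pi_{>0}(\Psi\bX\Phi)$ on $\mathcal H$. Take spectral factorizations $\Psi=\bG_1^*\bG_1$ and $\Phi=\bG_2\bG_2^*$, with $\bG_1^{\pm1},\bG_2^{\pm1}$ analytic on the closed disc. Then
\[
\mathcal W^{-1}\bX=\bG_1^{-1}\,\pi_{>0}(\bG_1^{-*}\bX\bG_2^{-*})\,\bG_2^{-1}.
\]
From $\bG_1=\bG_1^{-*}\Psi$ we get $\deg\bG_1\le\deg_+\Psi\le n$, and likewise $\deg\bG_2\le n$. Thus $\mathcal W^{\pm1}$ raise degrees by at most $2n$. In the same way $\mathcal W_0^{\pm1}$ raise degrees by at most $2d$, because $\deg_+(\bL^*\bL)\le d$ and $\deg_+(\bR\bR^*)\le d$.

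The cost $\|\bT_1+\bT_2\bQ\bT_3\|^2$ is minimized over $\mathcal H$ by $\bQ_{cnt}=-\mathcal W^{-1}\pi_{>0}(\bT_2^*\bT_1\bT_3^*)$, which has degree at most $4n\le d$. It is minimized over $\mathcal Q$ by $\bQ_{opt}=(\mathcal T\mathcal W|_{\mathcal Q})^{-1}\mathcal T\mathcal W\bQ_{cnt}$. Both minimizers are regular by (R1). By uniqueness they have real coefficients, and by density of polynomials their costs are $J_{cnt}^2$ and $J_{opt}^2$. With $\bE=\bQ_{opt}-\bQ_{cnt}$, orthogonality gives
\begin{equation}\label{pyth}
J_{dcnt}=\|\bT_2\bE\bT_3\|,\qquad\|\bT_1+\bT_2\bQ\bT_3\|^2=J_{opt}^2+\|\bT_2(\bQ-\bQ_{opt})\bT_3\|^2\quad(\bQ\in\mathcal Q).
\end{equation}

By Proposition \ref{fact}, the ratio $\|\bT_2\bX\bT_3\|^2/\|\bX\|_0^2$ lies in $[e^{-2\eta},e^{2\eta}]\subset[1/2,2]$. The operator $\mathcal N=I-\mathcal W_0^{-1}\mathcal W$ is self-adjoint for $\|\cdot\|_0$ and is regular. It follows that
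\begin{equation}\label{Nbound}
\|\mathcal N\bX\|_0\le3\eta\|\bX\|_0,\qquad\deg\mathcal N\bX\le2\deg\bX+4d .
\end{equation}
The optimality condition $\mathcal T\mathcal W\bE=0$ says that $\Pi(\bE-\mathcal N\bE)=0$, that is,
\begin{equation}\label{fixed}
\bQ_{opt}=\Pi\bQ_{cnt}+\Pi\mathcal N\bE .
\end{equation}

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Theorem \ref{upper}]
By (R2) we can fix $S=S_\rho$, with $1/(1-\rho)$ moderate, such that
\[
\|(I-S)\mathcal N\bE\|_0\le\delta,\qquad\|S\bX\|_0\le2\|\bX\|_0\quad(\bX\in\mathcal H).
\]
The second inequality uses the commutator bound for the operator $\bX\mapsto\bL\bX\bR$.

Put $b=\lceil2\ell\rceil$ and $r_i=2^i(b+2)\Lambda d$. For $0\le i\le b$, choose $\bQ_i\in\mathcal Q_{r_i}$ with
$\|\bQ_{opt}-\bQ_i\|_0\le\dist_0(\bQ_{opt},\mathcal Q_{r_i})+\delta$. We shall bound
\[
\mu=\max\Big\{\|\bE\|_0,\ \max_{0\le i\le b}2^{i/2}\|\bQ_{opt}-\bQ_i\|_0\Big\}.
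\]

Set $\bQ_{-1}=\bQ_{cnt}$ and $\bX_l=S\mathcal N(\bQ_l-\bQ_{l-1})$ for $0\le l\le b$. Since $\|\bQ_l\|_0\le2\|\bQ_{opt}\|_0+\delta$ for $l\ge0$, (R2) shows that the $\bX_l$ are regular, with exponents that do not depend on $\Lambda$. Hence one value of $\Lambda$ serves in Proposition \ref{approx} for all of them and for $\bQ_{cnt}$. We have $\|\bQ_l-\bQ_{l-1}\|_0\le3\cdot2^{-l/2}\mu$, so (\ref{Nbound}) gives
\[
\deg\bX_l\le8r_l,\qquad\|\bX_l\|_0\le18\eta\,2^{-l/2}\mu .
\]
Substituting $\bE=\sum_{l=0}^b(\bQ_l-\bQ_{l-1})+(\bQ_{opt}-\bQ_b)$ into (\ref{fixed}) yields
\[
\Big\|\bQ_{opt}-\Pi\bQ_{cnt}-\sum_{l=0}^b\Pi\bX_l\Big\|_0\le\delta+6\eta\,2^{-b/2}\mu .
\]

Fix $i$, and approximate each of these $b+2$ projections with degree $r_i/(b+2)=2^i\Lambda d$. Since $\|\bQ_{cnt}-\Pi\bQ_{cnt}\|_0\le\|\bE\|_0$, the bound (\ref{ap1}) gives an error of at most $2^{-i/2}\|\bE\|_0+\delta$ for $\Pi\bQ_{cnt}$. By (\ref{ap2}), the error for each $\Pi\bX_l$ is at most $c\eta\sqrt{b\Lambda}\,2^{-i/2}\mu+\delta$. The sum of the approximants lies in $\mathcal Q_{r_i}$. Therefore
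\[
2^{i/2}\|\bQ_{opt}-\bQ_i\|_0\le\|\bE\|_0+c\eta\,b^{3/2}\Lambda^{1/2}\mu+2^{b/2}(b+4)\delta .
\]
The coefficient of $\mu$ is $O(\ell^{-1/2})$. For large $\ell$ it is at most $1/2$, and the last term is at most $e^{-\ell}\le\kappa^{-1}$. Maximizing over $i$, we obtain $\mu\le2\|\bE\|_0+2\kappa^{-1}$, and hence $\mu^2\le16(J_{dcnt}^2+\kappa^{-1})$.

Choose $i$ with $32/\epsilon\le2^i<64/\epsilon$. For large $\ell$ we have $i\le b$. By (\ref{pyth}), the cost of $\bQ_i$ exceeds $J_{opt}^2$ by at most
\[
2^{1-i}\mu^2\le\epsilon(J_{dcnt}^2+\kappa^{-1}).
\]
Replace each Fourier coefficient of $\bQ_i$ by its real part. This at most doubles the degree. It does not increase the cost, which is convex and invariant under conjugation of the coefficients. The corresponding controller is admissible, satisfies (\ref{goal}), and has order at most $n+2r_i=O(n\ell^{27}/\epsilon)$.
\end{proof}

\subsection{Proof of the lower bounds}
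In the following plant, several players must each reproduce the same filter of order $n$, acting on independent signals.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $A$ be the $n\times n$ lower triangular matrix with $-1$ on the diagonal and $-2$ everywhere below it, split in any way into $N$ nonempty blocks. Fix $\lambda>1$ and $1\le N_0\le N$. Define $a,a'\in\mathbb R^N$ by $a_i=\lambda^i$ and $a'_i=\lambda^{-i}$ for $i\le N_0$, with all other entries zero. Let $\mathbf 1\in\mathbb R^n$ be the vector of ones and $e_n$ the last unit vector, and take
\[
B=0,\quad C=0,\quad H=V=I_N,\quad F=ae_n^\top,\quad W=\sqrt2\,\mathbf 1a'^\top .
\]
Assumption \ref{asmp} holds because $A$ is Hurwitz. The closed loop is $faa'^\top+\bK$, where
\[
f=\sqrt2\,e_n^\top(sI-A)^{-1}\mathbf 1=\sqrt2\,(s-1)^{n-1}/(s+1)^n .
\]
An admissible controller of finite cost lies in $H_2\cap\LBT$. On the circle, $f$ becomes $\pm z^n$. The optimal controller cancels the triangular part of $faa'^\top$. Consequently $J_{cnt}=0$ and
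\begin{equation}\label{jopt}
J_{opt}^2=J_{dcnt}^2=\sum_{i<l\le N_0}\lambda^{-2(l-i)}\le\frac{N_0-1}{\lambda^2-1}.
\end{equation}

Let $\bK$ have order $r$, and put $k_i=\deg\bK_{ii}$. When its rows and columns are grouped by player, the Hankel matrix of $\bK$ is block triangular. Hence $\sum_ik_i\le r$.

The leading $n\times n$ Hankel section of $z^n$ is a permutation matrix, whose squared Frobenius distance from any matrix of rank at most $k_i$ is at least $n-k_i$. A Fourier coefficient occurs at most $n$ times in such a section, so $\|f+\bK_{ii}\|^2\ge1-k_i/n$. Since $a_ia'_i=1$ for $i\le N_0$,
\begin{equation}\label{excess}
J(\bK)^2-J_{opt}^2\ge\sum_{i\le N_0}\|f+\bK_{ii}\|^2\ge N_0-r/n .
\end{equation}

(1) Take $N_0=N$, and use (\ref{jopt}) to choose $\lambda$ with $\gamma^2J_{opt}^2<1/n$. If $r<nN$, then (\ref{excess}) gives $J(\bK)^2\ge1/n>\gamma^2J_{opt}^2$.

(2) Take $\lambda^2=1+4\epsilon$ and $N_0=\min\{N,\lfloor(\log\kappa)/(4\epsilon)\rfloor\}$. We may assume $N_0\ge1$, since otherwise the claim is trivial. With $K_0=0$ and $L_0=0$ we have $\bT_2=\bT_3=I$. The entries of $A$ and of $(j\omega I-A)^{-1}$ have modulus at most $2$, so both matrices have operator norm at most $2n\le\kappa$. Moreover, $\|W\|_{op}\le\sqrt{2nN}\le\kappa$ and $\|F\|_{op}\le\sqrt N\lambda^{N_0}\le\sqrt{N\kappa}\le\kappa$. The plant is therefore $\kappa$-conditioned. As $\kappa\ge4$, the inequalities (\ref{goal}), (\ref{jopt}) and (\ref{excess}) give
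\[
N_0-r/n\le(N_0-1)/4+\kappa^{-1}\le N_0/4 .
\]
Hence $r\ge\frac34nN_0$.
\end{proof}

\section{Conclusion and Future Work}
The $nN$ states of the optimal triangular architecture cannot be reduced on all plants, even if any constant factor in cost is tolerated. For a $\kappa$-conditioned plant, however, the accuracy (\ref{goal}) is reached with $n/\epsilon$ states times a power of $\log(\kappa n/\epsilon)$, regardless of the number of players.

The upper and lower bounds differ in the power of the logarithm, and we do not know whether $O(n\epsilon^{-1}\log(\kappa n/\epsilon))$ states suffice. Our proof establishes existence only. An efficient state space synthesis of the reduced controller remains to be found.

\appendix

\section{Proof of Lemma \ref{reduce}}\label{appreduce}
Write $\Omega=\bG^*\bG=\bG_r\bG_r^*$, with $\bG^{\pm1}$ and $\bG_r^{\pm1}$ analytic on the closed disc. These four functions are moderate in $L_\infty$. The Fourier coefficients of $\Omega$ satisfy $\|\Omega_t\|_{op}\le e^{c\ell}t^{-4}$ for $t\ge1$. Since $\bG=\bG^{-*}\Omega$,
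\[
\|\bG_t\|_{op}\le\|\bG^{-1}\|_\infty\sum_{u\ge t}\|\Omega_u\|_{op}\le e^{c\ell}t^{-3}.
\]
Thus $\bG$ is regular. So is $\bG_r$, by the same argument, and so is the unitary valued function $\phi=\bG\bG_r^{-*}$.

For $f\in\pi_{\ge0}L_2$ and $g\in\pi_{<0}L_2$, we have $\int f^*\Omega g=\int(\bG f)^*\phi\,(\bG_r^*g)$. The maps $f\mapsto\bG f$ and $g\mapsto\bG_r^*g$ send these subspaces onto themselves and turn the weighted norm into the unweighted one. Hence the $\sigma_i(\Omega)$ are the singular values of the Hankel operator $\pi_{\ge0}\phi\,\pi_{<0}$.

The matrix Adamjan--Arov--Krein theorem \cite{Gl1,Pe} states that the $(k+1)$-st of these singular values is the minimum of $\|\phi-\bX\|_\infty$ over $\bX$ with $\deg_+\bX\le k$. Take a minimizer $\bX$. Choose $\rho$, with $1/(1-\rho)$ moderate, such that $\|\phi-S_\rho\phi\|_\infty\le\sigma$. By (R2), the function $\Xi=I-(S_\rho\bX)\phi^*$ is regular and $\|\Xi\|_\infty\le2\sigma$.

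Choose $\beta\le1$, with $1/\beta$ moderate, such that $\beta[\Xi]\le\sigma$. The norm $\|f\|_\infty+\beta[f]$ makes the H\"older functions of exponent $1/2$ a Banach algebra. In this algebra $\Xi$ has norm at most $3\sigma$, and $\pi_{<0}$ has norm at most $c\ell$ by (R3). Since $\sigma\le\ell^{-2}$ and $\ell$ is large, the contraction principle gives a solution of
\[
\bY=I+\pi_{<0}(\bY\Xi)
\]
for which $\bY-I$ has algebra norm at most $c\sigma\ell$. By construction, $\deg_+\bY=0$ and $\pi_{<0}(\bY(I-\Xi))=0$. Put
\[
\hat\bG=\bY(I-\Xi)\bG=\bY\,(S_\rho\bX)\,\bG_r^* .
\]
The first expression shows that $\hat\bG$ is regular, that $\deg_-\hat\bG=0$, and that $\|\hat\bG\bG^{-1}-I\|_\infty\le c\sigma\ell$. Hence $\hat\bG^*\hat\bG\approx_{c\sigma\ell}\Omega$. The second expression shows that $\deg_+\hat\bG\le k$. \qed

\section{Proof of Lemma \ref{frame}}\label{appframe}
(1) The function $v(y)=\chi(-\log y)/y$ is of Gevrey class $2$ and has compact support in $(0,1)$. Its $l$-th Chebyshev coefficient on $[0,1]$ is therefore $O(e^{-\sqrt l/c})$. So some polynomial $\tilde v$ of degree $O(q^2)$ is within $2^{-q}$ of $v$ on $[0,1]$.

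Define $\tilde\psi_\alpha$ by replacing $\chi(t/T)$ with $e^{-t/T}\tilde v(e^{-t/T})$. This is a sum of $O(q^2)$ decaying geometric sequences, so $\deg\tilde\psi_\alpha\le cq^2$. Also,
\[
\|\psi_\alpha-\tilde\psi_\alpha\|^2\le4^{-q}(2T)^{-1}\sum_{t\ge1}e^{-2t/T}\le4^{-q}.
\]

(2) Put
\[
h=8c_0q^3/T,\qquad\varphi_\alpha(z)=\frac{h}{1+h-\bar\zeta z},\qquad g_\alpha=\Big(1+\frac{1-\bar\zeta z}{h}\Big)^{2q}\psi_\alpha .
\]
Then $g_\alpha\in\mathcal H$, $|\varphi_\alpha|\le1$ and $|(\varphi_\alpha^q)'|\le q/h\le T$ on the closed disc.

Multiplying $\psi_\alpha$ by $(1-\bar\zeta z)^l$ replaces the sequence $\chi(t/T)$ by its $l$-th difference. For $l\ge1$, the sum of the absolute values of this difference is at most the $L_1$ norm of the $l$-th derivative of $\chi(\cdot/T)$. For $0\le l\le2q$, the sum is therefore at most $2T(4c_0q^2/T)^l=2T(h/(2q))^l$. The binomial theorem gives
\[
\|g_\alpha\|_\infty\le\sqrt{2T}\,\big(1+\tfrac1{2q}\big)^{2q}\le e\sqrt{2T}.
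\]

(3) For $|\vartheta|\le\pi$ we have $|1+h-e^{j\vartheta}|^2\ge h^2+4\vartheta^2/\pi^2$. Comparing the sum over $\zeta$ with an integral gives
\begin{equation}\label{overlap}
\sum_\zeta|\varphi_\alpha(z)|^2\le2+\pi hT/2\le cq^3\qquad(|z|=1).
\end{equation}
Let $\mathcal M$ be the span of the columns of the functions $\pi_{<0}(z^tf)$, $t\ge0$. Its dimension is at most $k$. The map $\mathcal Ax=\pi_{<0}(zx)$ is a contraction of $\mathcal M$, and $\varphi_\alpha(\mathcal A)x=\pi_{<0}(\varphi_\alpha x)$.

By the Sz.-Nagy dilation theorem, there is one unitary operator $\mathcal U$ such that each $\varphi_\alpha(\mathcal A)$ is the compression of $\varphi_\alpha(\mathcal U)$ to $\mathcal M$. With (\ref{overlap}), this gives $\sum_\zeta\|\varphi_\alpha(\mathcal A)\|^2\le cq^3k$ in Frobenius norm. If $k_\alpha$ counts the singular values of $\varphi_\alpha(\mathcal A)$ above $1/2$, it follows that $\sum_\zeta k_\alpha\le cq^3k$.

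Delete these singular values to obtain an operator $\mathcal Z_\alpha$ of operator norm at most $1/2$. By telescoping, $\varphi_\alpha(\mathcal A)^q-\mathcal Z_\alpha^q$ has rank at most $qk_\alpha$. Put $\mathcal Bv=\pi_{<0}(fv)$ for constant vectors $v$, and let $P_\alpha^\perp$ be the projection onto the kernel of $(\varphi_\alpha(\mathcal A)^q-\mathcal Z_\alpha^q)\mathcal B$. Then $\rank P_\alpha\le qk_\alpha$, and
\[
\|\pi_{<0}(\varphi_\alpha^qf)P_\alpha^\perp\|=\|\mathcal Z_\alpha^q\mathcal BP_\alpha^\perp\|\le2^{-q}\|\mathcal B\|=2^{-q}\|\pi_{<0}f\|,
\]
as required. \qed

\section{Proof of Lemma \ref{static}}\label{appstatic}
We first prove an unweighted statement. For every matrix $Z$ of rank at most $k$ and every $\lambda>0$, there is $Y\in\LBT$ with
\begin{equation}\label{lazy}
\rank Y\le\frac{k\log(1+1/\lambda)}{\log(1+\theta)},\qquad\|Y-Z\|^2\le(1+\theta)\|Z-\mathcal TZ\|^2+\theta\lambda\|Z\|^2 .
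\end{equation}
The case $Z=0$ is trivial, and otherwise we may assume $\rank Z=k$. Write $Z=UO$, where $O$ has $k$ orthonormal rows, and let $U_i$ be the $i$-th block row of $U$. Let $\mathcal E_i\subset\mathbb C^p$ be the span of the first $i$ coordinate blocks. For a subspace $\mathcal S$ with orthogonal projection $P_{\mathcal S}$, put
\[
\Sigma(\mathcal S)=OP_{\mathcal S}^\perp O^*+\lambda I .
\]

Start from $\mathcal S=\{0\}$ and visit $i=1,\dots,N$ in order, keeping $\mathcal S\subset\mathcal E_i$. As long as some $x$ satisfies $x^*\Sigma(\mathcal S)x>(1+\theta)x^*\Sigma(\mathcal E_i)x$, adjoin the vector $P_{\mathcal E_i}O^*x$ to $\mathcal S$. This decreases $\Sigma(\mathcal S)$ in the semidefinite order and makes $x^*\Sigma(\mathcal S)x=x^*\Sigma(\mathcal E_i)x$. It therefore divides $\det\Sigma(\mathcal S)$ by at least $1+\theta$. The determinant starts at $(1+\lambda)^k$ and never falls below $\lambda^k$. So the total number of adjoined vectors obeys the first bound in (\ref{lazy}).

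Let $\mathcal S_i$ be the subspace at the end of visit $i$, and let $Y$ have block rows $U_iOP_{\mathcal S_i}$. Then $Y\in\LBT$ and $\rank Y\le\dim\mathcal S_N$. Since $\Sigma(\mathcal S_i)\preceq(1+\theta)\Sigma(\mathcal E_i)$,
\[
\|Y-Z\|^2+\lambda\|Z\|^2=\sum_i\tr U_i\Sigma(\mathcal S_i)U_i^*\le(1+\theta)\big(\|Z-\mathcal TZ\|^2+\lambda\|Z\|^2\big).
\]
This proves (\ref{lazy}).

Now put $D_1=P^\perp+2^qP$ and $D_2=P'^\perp+2^qP'$. Choose invertible lower triangular matrices $L_1,L_2$ with $L_1^*L_1=D_1^2$ and $L_2L_2^*=D_2^2$. Then $\|L_1XL_2\|=\|D_1XD_2\|$ for every matrix $X$.

Let $E=P^\perp MP'^\perp$ and $Z=L_1(M-E)L_2$. We have $\rank Z\le k$ and $\|Z\|\le4^q\|M\|$. Since $L_1ML_2$ is triangular,
\[
\|Z-\mathcal TZ\|\le\|L_1EL_2\|=\|E\|.
\]
Apply (\ref{lazy}) with $\lambda=64^{-q}$, and set $\tilde M=L_1^{-1}YL_2^{-1}$. This matrix is triangular and has rank at most $ckq/\theta$. As $Y-Z=L_1(E-\Delta)L_2$,
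\[
\|D_1(E-\Delta)D_2\|^2\le(1+\theta)\|E\|^2+4^{-q}\|M\|^2\le3\|M\|^2 .
\]
The left side is at least each of $4^q\|P\Delta\|^2$, $4^q\|\Delta P'\|^2$, $\|P^\perp\tilde MP'^\perp\|^2$ and $\|E-\Delta\|^2$. All the claims follow. \qed

\end{document}
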